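# Unpaired Multi-Domain Causal Representation Learning without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unpaired multi-domain data, the distribution of each domain is observed, but the joint distribution is not. Sturma, Squires, Drton and Uhler showed that a linear latent causal model determines the joint distribution if every domain has a mixing matrix of full column rank. We remove this rank condition. For generic light-tailed errors, the marginals determine the shared part of the model and the joint distribution, whatever the dimensions of the domains and the number of latent variables. Each domain may also carry noise of unknown distribution, and two scalar domains suffice. For errors with arbitrary tails we prove two further theorems, one of which contains the earlier result. We also give a necessary and sufficient graphical criterion for uniqueness of the smallest model, and we identify the shared causal graph when no single domain reveals all of its nodes.

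## 1 Introduction

A population is often studied with several technologies that cannot be applied to the same individual. Destructive measurements of single cells are a standard example. Translating between such domains requires their joint distribution, while the data provide only the marginals. One therefore asks for assumptions under which the marginals determine the joint distribution.

Sturma et al. (2023) answered this question for linear latent causal models. The vector observed in domain $e$ is $X^e=B^e\varepsilon\in\mathbb R^{d_e}$, where the errors $\varepsilon_j$ are independent and standardized. Each error is either shared by all domains or specific to one. Their main result (Theorem 3.1) identifies the mixing matrix, the error distributions and the joint distribution under two conditions.

- **(C1)** No error is symmetric, and no two errors have the same distribution up to sign.
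- **(C2)** In each domain, the columns of the errors that act on the domain are linearly independent.

Condition (C1) is generic, but (C2) is a structural restriction. It says that every domain alone determines all shared latent variables exactly. This excludes measurement noise in all coordinates, and it excludes domains that give only a partial view of the shared variables. Our contributions are the following.

1. We identify the joint distribution without (C2), for light-tailed errors that satisfy an explicit condition (Theorem 3.2). The condition holds almost surely for randomly drawn bounded distributions (Proposition 3.3). The domain-specific part need not be a linear mixture of independent variables, and errors may be shared by any subset of the domains.
2. We treat arbitrary tails. Condition (C2) can be dropped for a dense $G_\delta$ set of all standardized error distributions (Theorem 4.1). A second theorem has explicit assumptions that are implied by (C1) and (C2). It allows up to $\sum_e d_e(d_e+1)/2$ latent variables, and this bound is sharp (Theorem 4.2 and Proposition 4.3).
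3. We characterize the graphs for which the true model is the unique smallest model that fits the marginals (Theorem 5.2). For $\ell$ shared variables and noiseless scalar domains, exactly $\ell+1$ domains are needed. We also identify the shared causal graph without (C2) (Corollary 6.1).

The difficulty is that the errors can no longer be recovered in each domain and then matched. A scalar domain, for example, shows only one convolution of all of them. We match the complex zeros of characteristic functions instead. Convolution takes the union of the zero sets, and a real mixing coefficient moves each zero along its line through the origin. That line is therefore a label which survives in every domain.

Section 2 defines the model, and Section 3 presents the main theorem. Sections 4, 5 and 6 treat arbitrary tails, smallest models and the causal graph. The Appendix contains the proofs and examples showing why the assumptions are needed.

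**Multi-domain Identifiability.** The closest later work is Timilsina et al. (2024), who identify shared components of unpaired linear mixtures by distribution matching. They allow dependence between shared and domain-specific components, which we do not, but their identifiability theorems retain full column rank. Nonlinear results use paired views (Yao et al., 2024), injective mixing functions (Benhamza et al., 2026) or an aligned sample (Shrestha et al., 2026). We know of no earlier result that identifies the joint distribution of this model without (C2).

**Overcomplete Independent Component Analysis.** In a single domain, the directions of the columns of non-Gaussian sources are identifiable (Kagan et al., 1973; Eriksson and Koivunen, 2004). Wang and Seigal (2026) treat one Gaussian source, and Forré (2026) treats Gaussian-free sources under Gaussian noise. These results do not separate parallel columns, so they give no decomposition of a scalar domain. Theorem 4.2 builds on this theory. Its tensor condition is a multi-domain form of conditions in Székely and Rao (2000), and its treatment of real zeros is related to Evdokimov and White (2012).

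**Factorization.** Separating convolution factors through their zeros is an established idea in blind deconvolution (Lane and Bates, 1987; Xu et al., 1995). Here the common factors are also rescaled by unknown amounts in each domain. Theorem 4.1 uses ideas from the category theorem of Parthasarathy et al. (1962) for indecomposable distributions and from Ritt's (1927) factorization of exponential sums.

**Notation.** Let $[n]=\{1,\dots,n\}$. The characteristic function of $Y$ is $\varphi_Y(t)=\mathbb E\exp(\mathrm i t^\top Y)$, and $\varphi_j=\varphi_{\varepsilon_j}$. We write $\operatorname{ord}_z f$ for the order of vanishing of $f$ at $z$, and $\#$ for a push-forward. A random vector has *all exponential moments* if $\mathbb E\exp(c\|Y\|)<\infty$ for all $c$, in which case $\varphi_Y$ is entire. A centered variable is *sub-Gaussian* if $\mathbb E\exp(yY)\le\exp(Cy^2)$ for some $C$ and all real $y$. A variable is *Gaussian-free* if its law has no non-degenerate Gaussian convolution factor. Bounded centered variables have all three properties.

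## 2 Setup

Let latent variables satisfy $Z=AZ+\varepsilon$ on a directed acyclic graph, and let $X=(X^1,\dots,X^m)=GZ$ with $m\ge2$. With $B=G(I-A)^{-1}$, this reads

$$X^e=\sum_{j=1}^h b_j^e\varepsilon_j,\qquad e\in[m],\tag{1}$$

where $b_j=(b_j^1,\dots,b_j^m)$ is the $j$th column of $B$ and $b_j^e\in\mathbb R^{d_e}$. Put $T_j=\{e:b_j^e\ne0\}$ and $S_e=\{j:b_j^e\neq0\}$. Column $j$ is *shared* if $|T_j|\ge2$, and *domain-specific* otherwise.

**Definition 2.1.** A *representation* $(B,P)$ consists of a matrix with nonzero columns and the law $P$ of independent errors with mean zero and variance one. A *competitor* of $(B,P)$ is any representation $(\tilde B,\tilde P)$, with any number $\tilde h$ of columns, that gives the same law to each $X^e$. It is *equivalent* to $(B,P)$ if $\tilde B=B\Psi$ and $\tilde P=\Psi^\top\#P$ for a signed permutation matrix $\Psi$.

If two entire columns of $B$ are parallel, their errors enter $X$ only through one linear combination, and we count them as one error. Except in Section 5, we thus assume that no two columns of the true matrix $B$ are parallel. Their blocks within a domain may be parallel. Competitors are unrestricted.

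Our main theorem concerns the larger model

$$X^e=\sum_{j=1}^{\ell} b_j^e\varepsilon_j+N^e,\qquad e\in[m].\tag{2}$$

Here $B_{\mathcal L}=(b_1,\dots,b_\ell)$ collects the shared columns, and $\varepsilon_1,\dots,\varepsilon_\ell,N^1,\dots,N^m$ are independent. The coordinates of the *noise vector* $N^e$ may be dependent, so $N^e$ can be a nonlinear function of domain-specific variables plus measurement error. Model (1) is the case where $N^e$ is the sum of the domain-specific terms. Only the laws of the individual $X^e$ are known.

## 3 Joint Distribution

We first define the labels that will be matched across domains.

**Definition 3.1.** Let $Y\in\mathbb R^d$ have all exponential moments. For $z\in\mathbb C\setminus\{0\}$ and $a\in\mathbb R^d\setminus\{0\}$, let $\mu_Y(z,a)$ be the smallest order of vanishing of the function $\mathbb R^d\ni t\mapsto\varphi_Y(zt)$ at a point of the hyperplane $H_a=\{t:a^\top t=1\}$. The line $\mathbb Rz$ is a *phase* of $Y$ if $\mu_Y(z,a)>0$ for some $a$. The set of phases is $\Theta(Y)$.

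Since $\mu_Y(cz,ca)=\mu_Y(z,a)$ for real $c\ne0$, this does not depend on the point chosen on the line. For scalar $Y$, the phases are the lines through the origin that contain a zero of $\varphi_Y$. A Gaussian vector has no phases.

We call errors *coprime* if their phase sets are pairwise disjoint and, for each $j$, the functions $\varphi_j(z)$ and $\varphi_j(-z)$ have no common zero. Where (C1) asks that characteristic functions be different, coprimality asks that they share no zero. For model (2) we assume the following.

- **(Z1)** (Tails.) The shared errors are sub-Gaussian and Gaussian-free. The noise vectors have all exponential moments.
- **(Z2)** (Coprimality.) The shared errors are coprime. The sets $\Theta(N^e)$ are disjoint from each other and from the phase sets of the shared errors.

Neither condition involves $B_{\mathcal L}$ or restricts the dimensions $d_e$.

> **Algorithm 1: MatchPhases.** The input consists of the laws of $X^1,\dots,X^m$.
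>
> 1. Keep the lines that belong to $\Theta(X^e)$ for at least two domains $e$.
> 2. On each kept line choose a point $z\neq0$. Let $a^e$ be the longest vector with $\mu_{X^e}(z,a^e)>0$, and let $a^e=0$ if there is no such vector. Attach $a=(a^1,\dots,a^m)$ to the line.
> 3. Put two lines in the same group if their attached vectors are parallel. Let $\hat\ell$ be the number of groups, and choose one attached vector $a_k$ from group $k$.
> 4. For each $k$, choose $e$ with $a_k^e\ne0$. Let $\eta_k$ be the centered, sub-Gaussian, Gaussian-free variable whose characteristic function vanishes to order $\mu_{X^e}(z,a_k^e)$ at each $z\ne0$ on the lines of group $k$, and nowhere else.
> 5. With $\sigma_k^2=\operatorname{Var}\eta_k$, return $\hat\ell$, the columns $\hat b_k=\sigma_ka_k$ and the laws $\hat P_k$ of $\eta_k/\sigma_k$. Also return the functions $\varphi_{X^e}(t)/\prod_k\varphi_{\eta_k}(t^\top a_k^e)$.

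**Theorem 3.2.** *Suppose that model (2) satisfies (Z1) and (Z2). Then Algorithm 1 is well defined, $\hat\ell=\ell$, and*

$$\hat B=B_{\mathcal L}\Psi,\qquad \hat P=\Psi^\top\#P_{\mathcal L}$$

*for a signed permutation matrix $\Psi$, where $P_{\mathcal L}$ is the law of the shared errors. The returned functions extend continuously to the characteristic functions of $N^1,\dots,N^m$. In particular, two models that satisfy (Z1) and (Z2) and have the same marginals have the same joint distribution.*

Like (C1), coprimality is generic. To make this precise, let $Q_1,Q_2,\dots$ be laws on a common bounded interval such that no nonzero entire function integrates to zero under all of them. Point masses at distinct points qualify, as do the laws $\mathrm{Beta}(n,1)$, and any bounded law may be added to the list. Let $w_1,w_2,\dots$ be independent positive variables that have densities and are almost surely summable. We call $\sum_n w_nQ_n/\sum_n w_n$ a *random mixture*.

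**Proposition 3.3.** *Draw the error distributions independently as random mixtures and standardize them. Almost surely, the errors are coprime and their phases avoid any countable set of lines fixed in advance.*

In model (1), the phases of $N^e$ are those of the errors specific to domain $e$, by Lemma A.1. Errors drawn as in Proposition 3.3 therefore satisfy (Z1) and (Z2) almost surely, *simultaneously for all mixing matrices*. This remains true after adding Gaussian noise of any covariance to each domain.

**Example 3.4.** The characteristic function of a binomial variable with log-odds $\lambda$ has its zeros at $(2k+1)\pi+\mathrm i\lambda$, $k\in\mathbb Z$. Standardized binomial errors are thus coprime if their log-odds are nonzero and have irrational pairwise ratios. Two unpaired scalar mixtures of any number of such errors determine their own joint distribution.

**Remark 3.5.** Once (C2) is dropped, (C1) alone is not sufficient, even for bounded errors. The three requirements in (Z1) are also needed. Appendix B gives counterexamples.

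## 4 Errors with Arbitrary Tails

We now consider model (1) with no moment assumption beyond finite variance. Let $\mathcal P$ be the set of laws with mean zero and variance one. It is a complete metric space under the 2-Wasserstein distance. We measure how much a representation shares across domains by

$$\Phi(B)=\sum_j\sum_{e<f}\|b_j^e\|\,\|b_j^f\|.$$

**Theorem 4.1.** *For every $h$ there is a dense $G_\delta$ set $\mathcal U_h\subseteq\mathcal P^h$ with the following property. If $P\in\mathcal U_h$, then for all $m$, all dimensions $d_e$ and all $B$, every competitor of $(B,P)$ satisfies $\Phi(\tilde B)\le\Phi(B)$. Equality holds only for equivalent competitors.*

Maximizing $\Phi$ subject to the marginals thus recovers the joint distribution. In particular, two true models with errors in these sets and equal marginals are equivalent.

Genericity in the sense of category says nothing about a given family, such as the gamma distributions. For such families we keep an explicit, weaker form of (C2).

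- **(R1)** In each domain, the vectors $b_j^e$, $j\in S_e$, are pairwise non-parallel. If they are linearly dependent, then the real zeros of each $\varphi_j$, $j\in S_e$, are nowhere dense.
- **(R2)** For each $k\ge2$, the $h$ tuples $\big((b_j^1)^{\otimes k},\dots,(b_j^m)^{\otimes k}\big)$ are linearly independent.

Let $q\ge0$ be the smallest integer such that, within each domain, the tensors $(b_j^e)^{\otimes k}$, $j\in S_e$, are linearly independent for all $k>q$. It is finite under (R1), since $n$ pairwise non-parallel vectors have independent $k$th powers for $k\ge n-1$.

- **(R3)** If $\varphi_i(x)=\varphi_j(cx)\exp p(x)$ on $\mathbb R$, with real $c\ne0$ and a polynomial $p$ of degree at most $q$, then $i=j$ and $c=1$.

**Theorem 4.2.** *Under (R1)–(R3), every competitor satisfies $|\tilde S_e|\ge|S_e|$ for all $e$. If equality holds for all $e$, then $\tilde h\ge h$. If moreover $\tilde h=h$, the competitor is equivalent to $(B,P)$.*

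The true representation is thus found by minimizing the number of errors first in each domain and then overall. Condition (C2) implies (R1), (R2) and $q=0$. For $q\le1$, comparing means and variances shows that (R3) is exactly (C1). Hence Theorem 4.2 contains the identifiability statement of Sturma et al. (2023, Theorem 3.1). Gamma errors with distinct shapes satisfy (R3) for every $q$, as one sees from the pole and residue of $\varphi_j'/\varphi_j$.

Condition (R2) can hold for the domains together even when it fails for each of them separately.

**Proposition 4.3.** *Let $d_e\ge2$ and $\kappa_e=d_e(d_e+1)/2$. Consider matrices with $\ell$ columns shared by all domains and $h_e$ columns specific to domain $e$. If*

$$h_e\le\kappa_e\ \text{ for all }e\qquad\text{and}\qquad \ell+\sum_eh_e\le\sum_e\kappa_e,\tag{3}$$

*then almost every such matrix satisfies (R2) and the first part of (R1). If (3) fails and every error has a non-degenerate Gaussian factor, then there is an inequivalent competitor with the same sets $S_e$.*

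For comparison, (C2) requires $\ell\le\min_e(d_e-h_e)$, while (3) allows $\ell\le\sum_e(\kappa_e-h_e)$.

## 5 Minimal Representations

Theorem 3.2 compares models that both satisfy (Z1) and (Z2). We now allow competitors with arbitrary errors and ask only that they be no larger than the true model.

We use the *$m$-domain graphs* of Sturma et al. (2023). The latent nodes are partitioned into sets $\mathcal L,I_1,\dots,I_m$, and edges between latent nodes stay within these sets. Observed nodes have no children. Each of the $\ell$ nodes in $\mathcal L$ has a child in every domain. Each node in $I_e$ has a child in domain $e$ and in no other domain.

**Definition 5.1.** Two nodes of $\mathcal L\cup I_e$ are *twins in domain $e$* if each has exactly one observed descendant in that domain, and it is the same for both. This partitions $\mathcal L\cup I_e$ into *twin classes*, where a node without a twin forms its own class. For $J\subseteq\mathcal L$, let $n_e(J)$ be the number of these classes that meet $J$.

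**Theorem 5.2.** *Fix an $m$-domain graph with $h$ latent nodes, and fix sub-Gaussian, Gaussian-free, coprime errors. Consider the following conditions.*

*(a) No node in $I_1\cup\dots\cup I_m$ has a twin.*

*(b) Every nonempty $J\subseteq\mathcal L$ satisfies $\sum_e n_e(J)>|J|$.*

*If both hold, then for almost all edge weights every competitor with $\tilde h\le h$ is equivalent to $(B,P)$. If either fails, then for almost all edge weights there is an inequivalent competitor with $\tilde h\le h$.*

For example, suppose that each latent node has two children in each domain on which it acts. Then there are no twins, so two domains of dimension two suffice for any $h$. If instead all domains are scalar and all latent nodes are shared, then $n_e(J)=1$ and the criterion becomes $m\ge\ell+1$.

## 6 Identifiability of the Causal Graph

Let the shared latent variables satisfy $Z=AZ+\varepsilon$ on an acyclic graph with $\ell$ nodes, and let $X^e=G^eZ+N^e$. Write $G$ for the stacked matrix. Following Sturma et al. (2023), call an observed variable a *partial pure child* of $k$ if its row of $G$ is nonzero exactly in column $k$. Their method for recovering $A$ (their Theorem 4.4) uses only the shared columns of $B$, which Theorem 3.2 provides without (C2).

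**Corollary 6.1.** *Assume (Z1) and (Z2), and that every column of $G(I-A)^{-1}$ is shared. Suppose that each node has two partial pure children, and that two nonzero rows of $G$ are parallel only if they are partial pure children of the same node. Then the marginals determine $A$ up to conjugation by a signed permutation matrix.*

The assumption on parallel rows holds for almost all edge weights. The corollary applies, for example, to $2\ell$ scalar domains, two for each node, each of which is a noisy measurement of that node alone. These univariate distributions determine the weighted graph up to labels and signs, although no two variables are ever observed together.

## 7 Discussion

Generic error distributions carry enough information to couple unpaired domains, even when every domain loses information about the latent variables. Our results concern exact distributions. Phases can lie close together, so finite-sample guarantees will need quantitative assumptions, and we prove none here. Another open direction is to allow dependence between the shared errors and the noise.

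## Appendix A: Proofs

We begin with two lemmas on zeros.

**Lemma A.1.** *Suppose that all variables below have all exponential moments.*

*(a) If $Y$ and $Y'$ are independent, then $\mu_{Y+Y'}=\mu_Y+\mu_{Y'}$.*

*(b) For a scalar variable $\xi$ and a vector $b$, we have $\mu_{b\xi}(z,a)=\operatorname{ord}_{cz}\varphi_\xi$ if $b=ca$ with $c\ne0$, and $\mu_{b\xi}(z,a)=0$ otherwise.*

*(c) The set $\Theta(Y)$ is countable.*

*Proof.* (a) The function $t\mapsto\varphi_Y(zt)$ is real-analytic and equals one at the origin, so its order is finite everywhere. Some partial derivative of order $\mu_Y(z,a)$ is not identically zero on $H_a$. The minimal order is therefore attained on an open dense subset of $H_a$. The same holds for $Y'$, and orders at a point add under multiplication.

(b) If $b=ca$, the function is $\varphi_\xi(cz\,a^\top t)$, which has the stated order on $H_a$. If $b$ is not a nonzero multiple of $a$, then some $t\in H_a$ has $b^\top t=0$, and the function equals one there.

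(c) Every $H_a$ meets a coordinate axis. Thus every phase of $Y$ is a phase of one of its coordinates, whose characteristic function has countably many zeros. ∎

**Lemma A.2.** *Let $\xi$ and $\xi'$ be centered and sub-Gaussian, and suppose that their characteristic functions have the same complex zeros with the same orders. If $\xi$ is Gaussian-free, then $\operatorname{Var}\xi'\ge\operatorname{Var}\xi$, with equality only if the laws agree. In particular, the laws agree if both variables are Gaussian-free. Moreover, $\varphi_\xi$ has a zero if $\xi$ is Gaussian-free and non-constant.*

*Proof.* Both functions are bounded by $\exp(C|z|^2)$. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most two. Comparing Taylor coefficients gives

$$\varphi_{\xi'}(z)=\varphi_\xi(z)\exp(-sz^2/2),\qquad s=\operatorname{Var}\xi'-\operatorname{Var}\xi.$$

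If $s<0$, then $\xi$ has a Gaussian factor. For the last claim, take $\xi'=0$. ∎

**Proof of Theorem 3.2.** Lemma A.1 gives

$$\mu_{X^e}=\mu_{N^e}+\sum_{j=1}^\ell\mu_{b_j^e\varepsilon_j},\qquad \Theta(X^e)=\Theta(N^e)\cup\bigcup_{j\le\ell:\,e\in T_j}\Theta(\varepsilon_j).\tag{4}$$

By (Z2) and $|T_j|\ge2$, Step 1 keeps exactly the phases of the shared errors.

Let $\mathbb Rz\in\Theta(\varepsilon_j)$. By (Z2), only the $j$th term contributes to $\mu_{X^e}(z,\cdot)$. For $e\in T_j$, the vectors at which this function is positive are therefore $b_j^e/c$, where $c$ runs through the real solutions of $\varphi_j(cz)=0$. For $e\notin T_j$ there are none. The solutions form a nonempty closed discrete set that omits zero. By coprimality it contains no pair $\pm c$, so it has a unique element $c_*$ of smallest absolute value. This element does not depend on $e$, and Step 2 attaches the vector $b_j/c_*$.

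Each $\Theta(\varepsilon_j)$ is nonempty by Lemma A.2, and no two columns are parallel. The groups in Step 3 are thus exactly the sets $\Theta(\varepsilon_j)$, and $\hat\ell=\ell$. After relabeling, $a_j=b_j/c_j$ with $c_j\ne0$. For $z$ on a line of group $j$ and $e\in T_j$,

$$\mu_{X^e}(z,a_j^e)=\operatorname{ord}_{c_jz}\varphi_j=\operatorname{ord}_z\varphi_{c_j\varepsilon_j}.$$

Hence $c_j\varepsilon_j$ meets the requirements of Step 4, and by Lemma A.2 no other law does. Step 5 returns $\operatorname{sign}(c_j)b_j$ and the law of $\operatorname{sign}(c_j)\varepsilon_j$.

The denominator in Step 5 is analytic and not identically zero. The quotient equals $\varphi_{N^e}$ on a dense set, which determines this function by continuity. All terms of (2) are now known, and they determine the joint distribution. ∎

**Proof of Proposition 3.3.** Standardization multiplies all zeros by one positive constant, so we may ignore it. Consider one random mixture. Its zeros are those of the entire function $F=\sum_nw_nq_n$, where $q_n$ is the characteristic function of $Q_n$. On the imaginary axis $F$ is positive. We show that each of the following events has probability zero.

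(i) $F(z)=0$ for some $z\ne0$ on a fixed line other than the imaginary axis.

(ii) $F(z)=F(-z)=0$ for some $z$ on neither axis.

Both events have the form $\sum_nw_nv_n(z)=0$ for some $z\in M$, where the maps $v_n:M\to\mathbb R^k$ are smooth and $\dim M<k$. In (i) we have $v_n=q_n$, $\dim M=1$ and $k=2$. In (ii) we have $v_n(z)=(q_n(z),q_n(-z))$, $\dim M=2$ and $k=4$.

At every $z\in M$, the vectors $v_n(z)$ span $\mathbb R^k$. Otherwise a nontrivial combination of the functions $\exp(\mathrm iux)$ would integrate to zero under every $Q_n$, where $u\in\{z,-\bar z\}$ in (i) and $u\in\{\pm z,\pm\bar z\}$ in (ii). These exponents are distinct, so the combination is a nonzero entire function. This contradicts the choice of the $Q_n$.

For a set $K$ of $k$ indices, let $M_K\subseteq M$ be the open set on which $(v_n(z))_{n\in K}$ is a basis. Condition on the weights outside $K$. On $M_K$, the equation expresses $(w_n)_{n\in K}$ as a smooth function of $z$. The image of this function is a Lebesgue null set because $\dim M<k$. The countably many sets $M_K$ cover $M$, so both events have probability zero.

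By (i), the phases almost surely avoid the real axis and any fixed countable set of lines. Together with (ii), this excludes opposite zeros. Disjointness of the phase sets follows by conditioning on the previously drawn errors and using Lemma A.1(c). ∎

For Theorem 4.1, write $c_J$ for the vector obtained from $c\in\mathbb R^h$ by setting the entries outside $J$ to zero. Let $\mathcal U_h$ be the set of $P\in\mathcal P^h$ with the following two properties.

- **(U1)** If $c^\top\varepsilon\overset d=c'^\top\varepsilon$, then $c=c'$.
- **(U2)** If $c^\top\varepsilon\overset d=Y+Y'$ with $Y,Y'$ independent and centered, then $Y\overset d=c_J^\top\varepsilon$ and $Y'\overset d=c_{[h]\setminus J}^\top\varepsilon$ for some $J\subseteq[h]$.

**Lemma A.3.** *The set $\mathcal U_h$ is a dense $G_\delta$ subset of $\mathcal P^h$.*

*Proof.* Let $F_n$ be the set of $P$ for which (U1) fails with $\|c\|,\|c'\|\le1$ and $\|c-c'\|\ge1/n$. It is closed by compactness of the unit ball. Let $F_n'$ be the set of $P$ for which there are a unit vector $c$ and a decomposition $c^\top\varepsilon\overset d=Y+Y'$ into independent centered variables with

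$$d(Y,c_J^\top\varepsilon)+d(Y',c_{[h]\setminus J}^\top\varepsilon)\ge1/n\quad\text{for all }J,$$

where $d$ is the Lévy distance between laws. Here $Y$ and $Y'$ have variance at most one, so they range over a tight and uniformly integrable family. Given a convergent sequence in $F_n'$, pass to a subsequence along which $c$ and the laws of $Y$ and $Y'$ converge. The limits are centered and satisfy the same identity and inequalities. Thus $F_n'$ is closed. By rescaling, the complement of $\mathcal U_h$ is $\bigcup_n(F_n\cup F_n')$, so $\mathcal U_h$ is a $G_\delta$ set.

For density, consider $P$ such that each $P_j$ has finitely many atoms $x_0,\dots,x_n$, with $n\ge2$ and with the differences $x_r-x_0$, $r\geq 1$, linearly independent over $\mathbb Q$. Require also that all masses of all the $P_j$ be distinct. Discretizing, perturbing and standardizing shows that such $P$ are dense. We prove that they lie in $\mathcal U_h$.

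All variables in (U1) and (U2) now have finite support. Let $\Lambda\subset\mathbb R$ be the group generated by the atoms of $Y$, $Y'$ and all $c_j\varepsilon_j$ and $c_j'\varepsilon_j$. The finitely supported signed measures on $\Lambda$ form a ring $\mathbb R[\Lambda]$ under convolution. As $\Lambda$ is free abelian of finite rank, this is a Laurent polynomial ring. It has unique factorization, and its units are the nonzero multiples of point masses.

We claim that the law of $c_j\varepsilon_j$ is irreducible if $c_j\ne0$. Extend the numbers $u_r=c_j(x_r-x_0)$ to a basis of the rational span of $\Lambda$. Choose an integer $D\geq 1$ such that the basis elements divided by $D$ generate a group $\Lambda'\supseteq\Lambda$. In $\mathbb R[\Lambda']$, the law is a unit times

$$p_1y_1^D+g,\qquad g=p_0+p_2y_2^D+\dots+p_ny_n^D,$$

where the $p_r>0$ are its masses. The polynomial $g$ is non-constant. It is squarefree because $Dg-\sum_ry_r\partial_rg=Dp_0$. Eisenstein's criterion in $y_1$, applied to a prime factor of $g$, gives irreducibility in $\mathbb R[\Lambda']$. Any factorization in $\mathbb R[\Lambda]$ therefore has a factor supported on one point, which proves the claim.

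Two centered probability laws that differ by a unit are equal. Unique factorization now gives (U2). In (U1), it pairs each nonzero term $c_i\varepsilon_i$ with a term $c_j'\varepsilon_j$ of the same law, and conversely. Distinctness of the masses forces $i=j$ and $c_i=c_i'$. ∎

**Proof of Theorem 4.1.** Let $P\in\mathcal U_h$ and take a competitor. For a domain $e$ and $t\in\mathbb R^{d_e}$, put $c_j=t^\top b_j^e$. Then $c^\top\varepsilon\overset d=\sum_k(t^\top\tilde b_k^e)\tilde\varepsilon_k$. Repeated use of (U2) gives a partition of $[h]$ into possibly empty sets $J_k$, depending on $e$ and $t$, such that

$$(t^\top\tilde b_k^e)\,\tilde\varepsilon_k\overset d=c_{J_k}^\top\varepsilon .$$

For each $k$, one choice of $e$ and $t$ with $t^\top\tilde b_k^e=1$ shows that $\tilde\varepsilon_k\overset d=\sum_jC_{kj}\varepsilon_j$, where $\sum_jC_{kj}^2=1$. By (U1), for every $e$ and $t$,

$$C_{kj}\,t^\top\tilde b_k^e=t^\top b_j^e\cdot\mathbf 1\{j\in J_k\}.$$

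Summing over $k$ gives $b_j=\sum_kC_{kj}\tilde b_k$. Taking $t$ outside finitely many hyperplanes shows that, in each domain, at most one term of this sum is nonzero. Applying $\Phi$ to single columns, we obtain

$$\Phi(\tilde B)=\sum_k\sum_jC_{kj}^2\,\Phi(\tilde b_k)=\sum_j\sum_k\Phi(C_{kj}\tilde b_k)\le\sum_j\Phi(b_j)=\Phi(B).$$

The inequality is strict if some $b_j$ has two nonzero terms, because the products between their domains are lost. In the case of equality, each column of $C$ thus has one nonzero entry. So does each row, since the rows are unit vectors and no two columns of $B$ are parallel. Hence $C$ is a signed permutation matrix, and the competitor is equivalent. ∎

The next proof uses a classical result (Kagan et al., 1973, Theorem 10.3.1; see also Forré, 2026, Theorem 4.2).

**Theorem A.4 (Kagan–Linnik–Rao).** *Let $\sum_ja_j\xi_j\overset d=\sum_k\tilde a_k\tilde\xi_k$. In each sum, suppose that the vectors are nonzero and pairwise non-parallel, and that the variables are independent and non-constant. If $\xi_j$ is not Gaussian, then $a_j=c\,\tilde a_k$ for some $k$ and $c\neq0$. Moreover, $\varphi_{\tilde\xi_k}(x/c)=\varphi_{\xi_j}(x)\exp p(x)$ near zero for a polynomial $p$.*

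**Proof of Theorem 4.2.** By (R3) with $c=-1$, no true error is Gaussian. Apply Theorem A.4 in domain $e$, after merging parallel blocks of the competitor. This gives $|\tilde S_e|\ge|S_e|$. Assume equality for all $e$. Then there are bijections $\pi_e:S_e\to\tilde S_e$, constants $c_{ej}\ne0$ and polynomials $p_{ej}$ with $p_{ej}(0)=0$ such that

$$b_j^e=c_{ej}\tilde b^e_{\pi_e(j)},\qquad \tilde\varphi_{\pi_e(j)}(x/c_{ej})=\varphi_j(x)\exp p_{ej}(x)\tag{5}$$

for $x$ near zero. Equality of the marginals gives the polynomial identity

$$\sum_{j\in S_e}p_{ej}(t^\top b_j^e)=0.\tag{6}$$

Its homogeneous parts show that $\deg p_{ej}\le q$.

We next extend (5) to all real $x$. If the vectors $b_j^e$, $j\in S_e$, are linearly independent, evaluate $\varphi_{X^e}$ at vectors orthogonal to all but one of them. This gives (5) on $\mathbb R$ with $p_{ej}=0$.

Otherwise, write $S_e=[n]$, where $n\ge3$. Let $r_j$ be the left side of the second equation in (5) divided by the right side. It is continuous on the open dense set $O_j=\{\varphi_j\ne0\}$ and equals one near zero. By (6), we have $\prod_jr_j(t^\top b_j^e)=1$ on an open dense set of $t$.

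For $j\ge2$, choose $u_j$ with $u_j^\top b_j^e=0$ and $u_j^\top b_1^e=1$. Evaluate the product at the points $t+\sum_{j\in K}y_ju_j$, for $K\subseteq\{2,\dots,n\}$. For $j\ge2$, the factor $r_j$ takes the same nonzero value at two sets $K$ that differ only in $j$. Cancelling these factors gives

$$\prod_{|K|\text{ even}}r_1\Big(x+\sum_{j\in K}y_j\Big)=\prod_{|K|\text{ odd}}r_1\Big(x+\sum_{j\in K}y_j\Big),\qquad x=t^\top b_1^e.$$

This holds for a dense set of $(x,y_2,\dots,y_n)$, and by continuity whenever all arguments lie in $O_1$. Suppose that $r_1=1$ on $O_1\cap[-R,R]$. Taking $x=0$ and all $y_j=y$ yields $r_1((n-1)y)=1$ for a dense set of $y$ with $|y|\le R/(n-2)$. By continuity, $R$ can be replaced by $R(n-1)/(n-2)$. Iterating gives $r_1=1$ on $O_1$. The same holds for every $r_j$, so (5) holds on $\mathbb R$.

Now let $k=\pi_e(i)=\pi_f(j)$. Equation (5) and (R3) give $i=j$ and $c_{ej}=c_{fj}$, and hence $p_{ej}=p_{fj}$. Thus $k\mapsto j$ is a well-defined map from $[\tilde h]$ onto $[h]$, and $\tilde h\ge h$.

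If $\tilde h=h$, this map is a bijection. Then $\pi_e(j)=\pi(j)$, $c_{ej}=c_j$ and $p_{ej}=p_j$ do not depend on $e$, and $b_j=c_j\tilde b_{\pi(j)}$. The linear coefficient of $p_j$ vanishes because the errors are centered. The higher coefficients vanish by (6) and (R2). Thus $\tilde\varepsilon_{\pi(j)}\overset d=c_j\varepsilon_j$, and comparing variances gives $c_j=\pm1$. ∎

**Proof of Proposition 4.3.** As $d_e\geq 2$, the blocks in each domain are pairwise non-parallel for almost every matrix. Under (3), assign each column to one domain on which it may act, with at most $\kappa_e$ columns assigned to domain $e$. Set all other blocks to zero. Choose the assigned blocks so that their tensor squares are linearly independent in each domain. Their higher powers are then independent as well, by contraction with a vector orthogonal to none of them. For each $k$, some maximal minor in (R2) is therefore a nonzero polynomial in $B$. The union of the zero sets of these minors is a null set.

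If (3) fails, a dimension count gives $\lambda\ne0$ with $\sum_j\lambda_j(b_j^e)^{\otimes2}=0$ for all $e$. For small $\delta>0$, add $\delta\lambda_j$ to the variance of the Gaussian factor of $\varepsilon_j$. The marginals do not change. After standardization, the columns are $\sqrt{1+\delta\lambda_j}\,b_j$, so this competitor is not equivalent. ∎

**Proof of Theorem 5.2.** Let $\Gamma$ be the countable multiplicative group generated by the absolute values of all zeros of $\varphi_1,\dots,\varphi_h$. We first show that almost all edge weights have two properties.

- **(G1)** The blocks $b_j^e$, $j\in\mathcal L\cup I_e$, are nonzero, and two of them are parallel exactly when the nodes are twins in domain $e$.
- **(G2)** For distinct $i,j\in\mathcal L$ and $e\ne f$, the ratio $\|b_i^e\|\|b_j^f\|/(\|b_j^e\|\|b_i^f\|)$ is not in $\Gamma$.

The entries of $B$ are polynomials in the weights, and the blocks in (G1) are not identically zero. Twins have parallel blocks, since both blocks are supported on the same coordinate.

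If $i$ and $j$ are not twins, there are vertex-disjoint directed paths from them into domain $e$. This is clear if we can choose distinct children for them there. Otherwise both have the same single child $v$, and one of them has another observed descendant $w$ in the domain. Take a path to $w$ from its last visit to $\{i,j\}$, and join the other node to $v$. Weights one on the two paths and zero elsewhere make $b_i^e$ and $b_j^e$ distinct coordinate vectors. This proves (G1).

For (G2), put weight one on an edge from $i$ into domain $e$ and on an edge from $j$ into domain $f$, and zero elsewhere. This shows that $\|b_i^e\|^2\|b_j^f\|^2-\gamma^2\|b_j^e\|^2\|b_i^f\|^2$ is a nonzero polynomial for each $\gamma\in\Gamma$.

*Sufficiency.* Assume (a) and (b), and take a competitor with $\tilde h\le h$. Independence and Jensen's inequality give $\mathbb E\exp(y\tilde B_{vk}\tilde\varepsilon_k)\le\mathbb E\exp(yX_v)$ for every observed coordinate $v$. The competitor's errors are thus sub-Gaussian, and Lemma A.1 gives

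$$\sum_k\mu_{\tilde b_k^e\tilde\varepsilon_k}(z,a)=\sum_j\mu_{b_j^e\varepsilon_j}(z,a).\tag{7}$$

Say that column $k$ *serves* node $j$ if $\tilde\varepsilon_k$ and $\varepsilon_j$ have a common phase. If $\tilde\varphi_k(z)=0$, apply (7) with $a=\tilde b_k^e$ for $e\in\tilde T_k$. It shows that $\mathbb Rz$ is a phase of some $\varepsilon_j$, which is unique by coprimality, and that

$$b_j^e=c_e\tilde b_k^e,\qquad\varphi_j(c_ez)=0\qquad\text{for all }e\in\tilde T_k,\tag{8}$$

with constants $c_e\ne0$. Conversely, each $\varphi_j$ has a zero by Lemma A.2. By (7), for every $e\in T_j$, node $j$ is therefore served by some column $k$ with $e\in\tilde T_k$.

By (8), a shared column $k$ serves only nodes of $\mathcal L$. If it serves $j$ and $e,f\in\tilde T_k$, then

$$\frac{\|b_j^e\|}{\|b_j^f\|}=\frac{|c_ez|}{|c_fz|}\,\frac{\|\tilde b_k^e\|}{\|\tilde b_k^f\|}\in\Gamma\cdot\frac{\|\tilde b_k^e\|}{\|\tilde b_k^f\|}.$$

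By (G2), it thus serves at most one node. By (8) and (G1), a column specific to domain $e$ serves nodes of at most one twin class of that domain.

Let $J\subseteq\mathcal L$ be the set of nodes served by no shared column. The competitor has at least $\ell-|J|$ shared columns. It needs a domain-specific column for each of the $h-\ell$ domain-specific nodes. In each domain it also needs one for every twin class that meets $J$. By (a), all these columns are different, so

$$h\ge\tilde h\ge(\ell-|J|)+(h-\ell)+\sum_en_e(J).$$

Condition (b) forces $J=\emptyset$ and $\tilde h=h$. We can therefore label the columns so that column $j$ serves node $j$ and no other node. It follows that $\tilde T_j=T_j$ and $\Theta(\tilde\varepsilon_j)\subseteq\Theta(\varepsilon_j)$.

Write $b_j^e=c_{ej}\tilde b_j^e$ for $e\in T_j$. On the phases of $\varepsilon_j$, only the $j$th term contributes to each side of (7). Hence the characteristic functions of $\tilde\varepsilon_j$ and $c_{ej}\varepsilon_j$ have the same zeros with the same orders. In particular, multiplication by $c_{ej}/c_{fj}$ maps the zero set of $\varphi_j$ onto itself. A zero of smallest absolute value shows that this ratio is $\pm1$, and coprimality excludes $-1$. Thus $c_{ej}=c_j$ does not depend on $e$.

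Lemma A.2 gives $c_j^2\le1$. Summing the variances of all observed coordinates gives $\sum_j\|b_j\|^2=\sum_j\|b_j\|^2/c_j^2$. So $c_j=\pm1$, and $\tilde\varepsilon_j\overset d=c_j\varepsilon_j$ by Lemma A.2.

*Necessity.* Suppose that $i\in I_e$ has a twin $j$, so that $b_j^e=cb_i^e$. Add an independent copy of $c\varepsilon_j$ to $\varepsilon_i$, and set $b_j^e$ to zero. Delete column $j$ if it vanishes, and standardize. This competitor has at most $h$ columns and fewer nonzero blocks, so it is not equivalent.

Suppose that (b) fails for $J$. Delete the columns in $J$. For each domain $e$ and each twin class $K$ that meets $J$, add one domain-specific column whose term is an independent copy of $\sum_{j\in K\cap J}b_j^e\varepsilon_j$. This is possible because these blocks are parallel. The competitor has $h-|J|+\sum_en_e(J)\le h$ columns and fewer shared columns, so it is not equivalent. ∎

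**Proof of Corollary 6.1.** We follow the arguments of Sturma et al. (2023) and Shimizu et al. (2006). The stacked matrix $G$ has full column rank, so no two columns of $G(I-A)^{-1}$ are parallel. Theorem 3.2 yields $\hat B=G(I-A)^{-1}\Psi$. Two nonzero rows of $\hat B$ are parallel exactly when the corresponding rows of $G$ are. The classes of parallel nonzero rows with at least two members are thus the $\ell$ sets of partial pure children.

Choose one row from each class to form a square matrix $W$. Then $W^{-1}=(I-\Psi^\top A\Psi)M$, where $M$ is a permutation matrix times an invertible diagonal matrix. By acyclicity, only the identity permutation of the columns of $I-\Psi^\top A\Psi$ leaves the diagonal free of zeros. Permuting and rescaling the columns of $W^{-1}$ to obtain a unit diagonal therefore gives $I-\Psi^\top A\Psi$. ∎

## Appendix B: Discussion of the Assumptions

Each example below gives two models on two scalar domains with equal marginals and different covariances between the domains. Variables with different names are independent, and centering and scaling are left implicit. Let $\xi$ be Bernoulli with parameter $1/10$.

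**Condition (C1) Is Not Enough.** Let $X^e=\varepsilon+N^e$, where $\varepsilon,N^1,N^2$ are binomial with success probability $1/3$. Take the numbers of trials to be $(2,3,4)$ in one model and $(1,4,5)$ in the other. Both models have bounded errors that satisfy (C1). In both, the marginals are binomial with $5$ and $6$ trials.

**Shared Errors.** Let $W,W^1,W^2$ have the same law, and compare $(\xi+W,\xi+W)$ with $(\xi+W^1,\xi+W^2)$. If $W$ is Gaussian or Poisson, its characteristic function has no zeros, and the second model satisfies (Z1) and (Z2). The first model has the single shared error $\xi+W$. In the Gaussian case, it violates only the requirement that this error be Gaussian-free. In the Poisson case, it violates only the requirement that this error be sub-Gaussian.

**Tails of the Noise.** Let $f(x)=\tfrac12\exp(-|x|)$ and

$$g(x)=\frac{10}{9}\sum_{k\ge0}\Big(-\frac19\Big)^kf(x-k).$$

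Since $f(x-k)\le\exp(k)f(x)$, the first term dominates the others, and $g$ is a positive density. It satisfies $0.9\,g(x)+0.1\,g(x-1)=f(x)$. If $N^1$ and $N^2$ have density $g$, then $(\xi+N^1,\xi+N^2)$ has the same marginals as a pair of independent Laplace noise variables with no shared error. In both models, the characteristic functions of the noise are analytic near the origin and extend to meromorphic functions without zeros. Thus (Z1) cannot be weakened to require only some exponential moment of the noise.
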